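# Finding Many Pareto Optimal Partitions in Additively Separable Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additively separable hedonic game with strict preferences, one Pareto optimal partition is easy to find, although Pareto optimality is coNP-complete to verify. We ask how many such partitions can be found. We show that, for strict preferences and every fixed $k$, a polynomial-time algorithm returns $k$ distinct Pareto optimal partitions, or all of them if there are fewer than $k$. The dependence on $k$ is inherent. Even for symmetric and strict preferences with a single pair of enemies, deciding whether there are at least $k$ Pareto optimal partitions is NP-hard in the strong sense when $k$ is part of the input, and W[1]-hard with respect to $k$. These partitions cannot be listed in output-polynomial time unless P = NP. Strictness cannot be dropped either: if a single player is indifferent to everybody, two Pareto optimal partitions can still be found in polynomial time, but deciding whether there is a third is NP-hard.

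## 1 Introduction

Hedonic games describe the division of a society into groups when each player cares only about the group she belongs to (Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002). In an *additively separable hedonic game (ASHG)*, a player assigns a value to each other player and evaluates a coalition by adding up these values. Pareto optimality is a basic requirement on the resulting partition, but it rarely singles out one outcome. A planner who wants to offer a choice needs several Pareto optimal partitions, and would like to know when there are no others.

Aziz, Brandt, and Seedig (2010) discovered an unusual combination of facts about ASHGs with strict preferences, that is, without zero values. Serial dictatorship finds a Pareto optimal partition in polynomial time, yet testing a given partition is coNP-complete. Hence one cannot obtain further Pareto optimal partitions by generating candidates and testing them. Changing the order of the dictators does not suffice either: the games in Section 4 have only three dictatorial outcomes and arbitrarily many Pareto optimal partitions. This raises the question studied here. *How many Pareto optimal partitions can be found efficiently?*

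Later work on Pareto optimality in hedonic games has concentrated on computing or verifying a single partition. Aziz, Brandt, and Harrenstein (2013) related these tasks to finding perfect partitions and classified several types of games. Bullinger (2020) showed that one Pareto optimal partition can be found efficiently in ASHGs in which indifference is mutual, including symmetric ones. Finding is also easier than verifying in committee selection (Aziz, Lang, and Monnot, 2016), where Schünke (2026) has considered counting Pareto optimal outcomes. The closest work on our question comes from multiobjective optimization. Bökler, Ehrgott, Morris, and Mutzel (2017) proved that deciding whether a biobjective shortest path instance has more than two nondominated points is NP-hard. We are not aware of an earlier study of the question for hedonic games.

**Contribution.** In Section 3, we show that no such constant threshold exists for ASHGs with strict preferences. For every $k$, we find $k$ Pareto optimal partitions, or all of them if there are fewer, in time $n^{O(k^{10})}$ times a polynomial in the input length, where $n$ is the number of players. The algorithm rests on a dichotomy. Either some player can make a sequence of small concessions, each of which yields a new Pareto optimal partition, or all Pareto optimal partitions keep a few groups of players almost intact. As a consequence, several problems that are hard for ASHGs become tractable for strict games with boundedly many Pareto optimal partitions.

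In Section 4, we show that the exponent must grow at least linearly in $k$ under the Exponential Time Hypothesis (ETH), and that output-polynomial enumeration is impossible unless P = NP. Both results hold for symmetric and strict games in which only two players dislike each other.

In Section 5, we show that one completely indifferent player changes the answer from "any fixed number" to "two", unless P = NP.

## 2 Preliminaries

### 2.1 Hedonic games

An ASHG consists of a set $N$ of $n\ge 2$ players and rational values $v_i(j)$ for distinct $i,j\in N$. The utility of player $i$ in a coalition $S\ni i$ is $\sum_{j\in S\setminus\{i\}}v_i(j)$. For a partition $\pi$ of $N$, the coalition of $i$ is denoted by $\pi(i)$. The game is *strict* if all values are nonzero, and *symmetric* if $v_i(j)=v_j(i)$ for all $i\neq j$. Player $i$ *likes* $j$, and $j$ is a *friend* of $i$, if $v_i(j)>0$. If $v_i(j)<0$, then $j$ is an *enemy* of $i$. Numbers are encoded in binary, and $|I|$ is the length of the input. A function on players is extended to sets by summation.

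The *top* of $i$ is $T_i=\{i\}\cup\{j\mid v_i(j)>0\}$. We write $w_i(j)=|v_i(j)|$ and $w_i(i)=0$. The *loss* of $i$ in a coalition $S\ni i$ is

$$\ell_i(S)=w_i(S\,\triangle\, T_i),$$

where $\triangle$ denotes symmetric difference. This is the amount by which her utility in $S$ falls short of her utility in $T_i$. In a strict game, $T_i\cap U$ is the unique best coalition for $i$ within any set $U\ni i$. The *class* of a top $T$ is $Z_T=\{j\mid T_j=T\}$. Note that $Z_T\subseteq T$.

### 2.2 Pareto optimal partitions

A partition *dominates* another if all players weakly prefer it and some player strictly prefers it. A partition is *Pareto optimal* if no partition dominates it. Every dominated partition is dominated by a Pareto optimal one. We consider two problems.

**$k$-SEARCH:** Return $k$ distinct Pareto optimal partitions, or all of them if there are fewer than $k$.

**$k$-EXISTENCE:** Are there at least $k$ Pareto optimal partitions?

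An algorithm for the first problem also solves the second. An enumeration algorithm is *output-polynomial* if its running time is polynomial in the combined length of its input and output.

*Serial dictatorship* repeatedly selects an unassigned player $i$ and forms the coalition of all unassigned members of $T_i$. In a strict game, its outcome is Pareto optimal (Aziz, Brandt, and Seedig, 2010). We need a slight extension. A *partial partition* is a family $P$ of disjoint coalitions, and a partition $\pi$ *extends* $P$ if $P\subseteq\pi$.

**Lemma 1.** *Given a strict game and a nonempty list of partial partitions, one can compute in polynomial time a partition that extends a member of the list and is not dominated by any partition extending a member of the list.*

*Proof.* Process the players $i=1,\dots,n$ in turn. To each listed $P$ that does not yet cover $i$, add the coalition $T_i\setminus\bigcup P$. Then retain only those members of the list that give $i$ the highest utility. By induction, the extensions of the list after step $i$ are exactly those extensions of the original list that lexicographically maximize the utilities of players $1,\dots,i$. Return any member of the final list. ∎

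## 3 Complexity of finding a fixed number of partitions

This section is devoted to our main result. All games in it are strict.

**Theorem 1.** *For strict preferences, $k$-SEARCH can be solved in time $n^{O(k^{10})}\cdot|I|^{O(1)}$. In particular, it can be solved in polynomial time for every fixed $k$.*

We give two ways of producing $k$ Pareto optimal partitions. We then show that, if neither applies, all Pareto optimal partitions belong to a short list.

### 3.1 Games with many tops

A top is *isolated* if it is disjoint from every other top.

**Lemma 2.** *If no top is isolated and there are more than $2k^2$ distinct tops, then $k$ Pareto optimal partitions can be found in polynomial time.*

*Proof.* For each top, run serial dictatorship starting with a member of its class. The outcome contains that top. If this gives $k$ distinct outcomes, we are done. Otherwise, one outcome contains $m>2k$ tops $C_1,\dots,C_m$, which are pairwise disjoint.

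Fix an index $l$. Since $C_l$ is not isolated, there is a player $u$ with $T_u\ne C_l$ and $T_u\cap C_l\neq\emptyset$. Choose $y\in T_u\triangle C_l$, taking $y=u$ if $u\notin C_l$. Run serial dictatorship as follows. First form all $C_{l'}$ with $l'\neq l$ and $y\notin C_{l'}$. At this point $u$, $y$, and all members of $C_l$ are unassigned. Let $u$ be the next dictator and continue arbitrarily.

The coalition of $u$ meets $C_l$ and differs from it on $y$. Thus the outcome omits $C_l$ and at most one other of the $m$ tops. Each outcome can therefore arise from at most two indices $l$, and we obtain at least $m/2>k$ distinct outcomes. ∎

### 3.2 Games with concessions

For a player $i$ and a top $T\neq T_i$, we split the class of $T$ into two *blocs* of $i$, each with its own *disputed set*:

- The *friendly bloc* $Z=Z_T\cap T_i$ has disputed set $D=(T\triangle T_i)\setminus\{i\}$.
- The *hostile bloc* $Z=Z_T\setminus T_i$ has disputed set $D=(T\cap T_i)\setminus\{i\}$.

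A friendly bloc disagrees with $i$ about who should be in their common coalition, whereas a hostile bloc competes with $i$ for common friends. In both cases, $i\notin Z$ and $Z\cap D=\emptyset$.

Call the game *$k$-rigid* if, for every player $i$ and every bloc $Z$ of $i$ with disputed set $D$,

$$w_i(Z)<w_i(X)\qquad\text{for all }X\subseteq D\text{ with }|X|\ge k. \tag{1}$$

This can be tested in polynomial time by considering the $k$ members of $D$ with the smallest weights.

**Lemma 3.** *If the game is not $k$-rigid, then $k$ Pareto optimal partitions can be found in time $n^{O(k)}\cdot|I|^{O(1)}$.*

*Proof.* Let $i$, $T$, $Z$, and $D$ violate (1). List $D$ as $d_1,d_2,\dots$ in nondecreasing order of $w_i$, and let $W_t=w_i(\{d_1,\dots,d_t\})$. Then $W_k\le w_i(Z)$. Let $\mathcal X$ be the family of sets $X\subseteq D$ with $w_i(X)\le W_{k-1}$. These sets have fewer than $k$ members, so $\mathcal X$ can be listed within the time bound.

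For $X\in\mathcal X$, we define a partial partition $P_X$ in which $i$ concedes exactly $X$. Let $S_X=T_i\triangle X$.

- If $Z$ is friendly, let $R_X=S_X$ and $\Delta=T\triangle T_i$.
- If $Z$ is hostile, let $R_X=T\setminus S_X$ and $\Delta=T\cap T_i$.

Put $P_X=\{S_X,R_X\}$, which is a single coalition in the friendly case. In both cases $i\in S_X$, $Z\subseteq R_X$, and $R_X\triangle T=\Delta\setminus X$. Hence

$$\ell_i(S_X)=w_i(X),\qquad \ell_j(R_X)=w_j(\Delta)-w_j(X)\quad\text{for } j\in Z. \tag{2}$$

For $X,Y\in\mathcal X$, let $O(Y,X)=\{j\in Z\mid w_j(Y)<w_j(X)\}$ be the set of bloc members who object to replacing $X$ by $Y$. Write

$$Y\trianglelefteq X\quad\text{if}\quad w_i(Y)+w_i(O(Y,X))\le w_i(X).$$

This relation is reflexive. It is transitive because $O(Y,X')\subseteq O(Y,X)\cup O(X,X')$. Call $X$ and $Y$ *equivalent* if each is related to the other. Equivalent sets have the same weight for $i$, so nobody objects in either direction, and they also have the same weight for every $j\in Z$. Call $X$ *minimal* if every $Y\trianglelefteq X$ is equivalent to $X$.

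*Claim. If $X$ is minimal and $\pi$ is a partition that is at least as good as $P_X$ for $i$ and for all members of $Z$, then $\pi$ extends $P_Y$ for some $Y$ equivalent to $X$.*

Let $E=\pi(i)\triangle T_i$ and $Y=E\cap D$. Then $w_i(E)\le w_i(X)$, so $Y\in\mathcal X$. Since $i\notin E$, we have $\Delta\setminus E=\Delta\setminus Y$. Consider any $j\in Z\setminus E$.

- If $Z$ is friendly, then $j\in\pi(i)$, and $\pi(j)\triangle T=\Delta\triangle E\supseteq\Delta\setminus Y$.
- If $Z$ is hostile, then $j\notin\pi(i)$, and $\pi(j)\triangle T\supseteq T\cap\pi(i)\supseteq\Delta\setminus Y$.

Thus $\ell_j(\pi(j))\ge w_j(\Delta)-w_j(Y)$. By (2) and the assumption on $\pi$, it follows that $w_j(Y)\ge w_j(X)$. Therefore $O(Y,X)\subseteq E\cap Z$. As $Z$ and $D$ are disjoint,

$$w_i(Y)+w_i(O(Y,X))\le w_i(E)\le w_i(X).$$

By minimality, $Y$ is equivalent to $X$. Hence $w_i(Y)=w_i(E)$, and strictness gives $E=Y$, that is, $\pi(i)=S_Y$. This settles the friendly case. In the hostile case, $R_Y$ is the unique best coalition within $N\setminus S_Y$ for each $j\in Z$, and it is exactly as good for her as $R_X$. Thus $\pi(j)=R_Y$, which proves the claim.

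For a minimal $X$, apply Lemma 1 to the list of all $P_Y$ with $Y$ equivalent to $X$. The resulting partition $\pi_X$ gives $i$ and the members of $Z$ the losses in (2). By the claim, a partition dominating $\pi_X$ would extend a member of the list. Hence $\pi_X$ is Pareto optimal.

It remains to find $k$ minimal sets that yield different partitions. We construct minimal sets $X_0,\dots,X_{k-1}$ and sets $B_0\subseteq\dots\subseteq B_{k-1}\subseteq Z$ such that

$$w_i(X_t)+w_i(B_t)\le W_t. \tag{3}$$

Start with $X_0=B_0=\emptyset$. Suppose that (3) holds for some $t\le k-2$. Since $W_t<W_{t+1}$, some $d\in\{d_1,\dots,d_{t+1}\}$ is missing from $X_t$. Let $X^+=X_t\cup\{d\}$, which belongs to $\mathcal X$. Choose a minimal $X_{t+1}\trianglelefteq X^+$ and put $B_{t+1}=B_t\cup O(X_{t+1},X^+)$. Then

$$w_i(X_{t+1})+w_i(B_{t+1})\le w_i(X^+)+w_i(B_t)\le W_t+w_i(d_{t+1})=W_{t+1}.$$

Finally, $w_i(B_{k-1})\le W_{k-1}<w_i(Z)$, so some $j\in Z$ never objects. For this player, $w_j(X_{t+1})\ge w_j(X^+)>w_j(X_t)$ in every step. By (2), she has different utilities in $\pi_{X_0},\dots,\pi_{X_{k-1}}$. ∎

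### 3.3 Rigid games

In this subsection, the game is $k$-rigid and has $q$ distinct tops. We write $h=qk$.

**Lemma 4.** *One can compute in polynomial time a set $M$ of at most $q^2k$ players and a division of $N\setminus M$ into at most $q$ groups such that*

*(a) each group is contained in or disjoint from each top, and*

*(b) no two players from different groups both like each other.*

*Proof.* We first observe that a player $i$ cannot have two blocs $Z$ and $Z'$, each of which has at least $k$ members in the disputed set of the other. Otherwise (1) would give both $w_i(Z)<w_i(Z')$ and $w_i(Z')<w_i(Z)$.

Consider distinct tops $T$ and $T_i$. Each of the blocs $Z_T\cap T_i$ and $Z_T\setminus T_i$ lies in the disputed set of the other, so one of them has fewer than $k$ members. Put such a bloc into $M$, once for each ordered pair of distinct tops. Let $C_T$ be what remains of $Z_T$. If $|C_T|<k$, put $C_T$ into $M$ as well. Then $|M|\le q(q-1)k+qk=q^2k$.

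Each surviving set $C_T$ has at least $k$ members and is contained in or disjoint from each top. Form the groups by uniting those surviving sets that are contained in exactly the same tops. This gives (a).

Suppose that a member of $C_T$ and a member of $C_{T'}$ like each other and lie in different groups. By (a), both $T$ and $T'$ contain $C_T\cup C_{T'}$. Since the groups differ, some top $T_i$ contains one of the two sets, say $C_T$, and is disjoint from the other. In particular, $T_i\notin\{T,T'\}$. The friendly bloc $Z_T\cap T_i$ contains $C_T$, and its disputed set contains $C_{T'}$. The hostile bloc $Z_{T'}\setminus T_i$ contains $C_{T'}$, and its disputed set contains $C_T$. This contradicts the observation above. ∎

For a group $A$, let $L(A)=\{i\mid A\subseteq T_i\}$. By (a), we have $A\subseteq L(A)$, and every player outside $L(A)$ regards all members of $A$ as enemies. Define

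$$\Gamma_i(A)=\begin{cases}T_i\triangle L(A)&\text{if } i\in L(A),\\ T_i\cap L(A)&\text{if } i\notin L(A).\end{cases}$$

The next lemma shows that, for every player, any $h$ members of $A$ outweigh all the drawbacks of separating $L(A)$ from the rest.

**Lemma 5.** *For every group $A$, player $i$, and set $X\subseteq A\setminus\{i\}$ with $|X|\ge h$, we have $w_i(\Gamma_i(A))<w_i(X)$.*

*Proof.* The class of $T_i$ is disjoint from $\Gamma_i(A)$. For any other top $T$, the set $\Gamma_i(A)\cap Z_T$ is

- the hostile bloc $Z_T\setminus T_i$ if both $T$ and $T_i$ contain $A$,
- the friendly bloc $Z_T\cap T_i$ if exactly one of them contains $A$, and
- empty if neither contains $A$.

In the first two cases, the disputed set contains $A\setminus\{i\}$. Thus $\Gamma_i(A)$ is a union of at most $q$ blocs. Choose $q$ disjoint $k$-element subsets of $X$, and apply (1) to each bloc with a different subset. ∎

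We can now describe all Pareto optimal partitions of a rigid game.

**Lemma 6.** *Every Pareto optimal partition $\pi$ has at most $2q^2k$ coalitions, and for each group $A$, at most one coalition of $\pi$ contains $h$ or more members of $A$.*

*Proof.* At most $q^2k$ coalitions meet $M$. Let $\mathcal F$ be the family of the remaining coalitions. As long as some group meets at least one and at most $h$ members of $\mathcal F$, delete those members from $\mathcal F$. Each group causes this at most once, so at most $qh=q^2k$ coalitions are deleted. For the first assertion, it suffices to show that none remains.

Suppose otherwise, and let $U=\bigcup\mathcal F$. Every group that meets $U$ meets at least $h+1$ members of $\mathcal F$. Replace the coalitions of $\mathcal F$ by the nonempty sets $U\cap A$, where $A$ ranges over the groups. Consider a player $i\in S\cap A$ with $S\in\mathcal F$. She keeps $S\cap A$, gains at least $h$ friends from $A$, and gains no enemy. Every friend she loses belongs to another group and, by Lemma 4(b), does not like her. Such a friend lies in $T_i\setminus L(A)\subseteq\Gamma_i(A)$. By Lemma 5, all players in $U$ are strictly better off. Nobody else is affected, which contradicts Pareto optimality.

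For the second assertion, suppose that two coalitions $S,S'\in\pi$ each contain at least $h$ members of $A$. With $L=L(A)$, replace them by the nonempty sets among

$$(S\cup S')\cap L,\qquad S\setminus L,\qquad S'\setminus L.$$

A player $i\in S\cap L$ gains the friends in $S'\cap A$. The friends she loses and the enemies she gains all lie in $T_i\triangle L=\Gamma_i(A)$. A player $i\in S\setminus L$ is rid of the enemies in $S\cap A$, and the friends she loses lie in $T_i\cap L=\Gamma_i(A)$. By Lemma 5, both are strictly better off. The same holds for the members of $S'$, again a contradiction. ∎

### 3.4 The algorithm

*Proof of Theorem 1.* Let $T$ be an isolated top. All members of $T$ have top $T$, and all other players regard them as enemies. A partition not containing $T$ is therefore dominated by the partition obtained by extracting $T$ as a coalition. We may thus remove all isolated tops, solve the remaining game, and add them back to each output. The remaining tops are unchanged. If no player remains, there is just one Pareto optimal partition.

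Let $q$ be the number of remaining tops. If $q>2k^2$, apply Lemma 2. If the game is not $k$-rigid, apply Lemma 3. Otherwise, compute $M$ and the groups of Lemma 4.

Given a Pareto optimal partition, call a player *exceptional* if she belongs to $M$, or if her coalition contains fewer than $h$ members of her group. By Lemma 6, the nonexceptional members of each group lie in a single coalition, and the number of exceptional players is at most

$$q^2k+q\cdot 2q^2k\cdot(h-1)\le 2q^4k^2.$$

Generate candidates by choosing a set of at most $2q^4k^2$ players that includes $M$, and then assigning each chosen player and the remainder of each group to a coalition. There are $n^{O(q^4k^2)}=n^{O(k^{10})}$ candidates, and they include all Pareto optimal partitions. Consequently, a candidate is Pareto optimal if and only if no other candidate dominates it. Pairwise comparison yields all Pareto optimal partitions. We return $k$ of them, or all if there are fewer. ∎

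Running the algorithm for $k=1,2,\dots$ until it returns fewer than $k$ partitions lists all Pareto optimal partitions. This gives a common tractable case of several problems whose hardness for ASHGs was established by Aziz, Brandt, and Seedig (2010).

**Corollary 1.** *If a strict game has $p$ Pareto optimal partitions, they can be listed in time $n^{O(p^{10})}\cdot|I|^{O(1)}$ without knowledge of $p$. Within the same bound, one can verify Pareto optimality, maximize utilitarian or egalitarian welfare, find a Pareto optimal and individually rational partition, and decide whether a Pareto optimal and envy-free partition exists.*

*Proof.* Both welfare maxima are attained by Pareto optimal partitions, and some Pareto optimal partition is individually rational. Each task therefore reduces to inspecting the list. ∎

## 4 Complexity of finding an unbounded number of partitions

We now show that the exponent in Theorem 1 cannot be made independent of $k$, under standard assumptions.

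**Theorem 2.** *Consider symmetric and strict games in which exactly one pair of players has a negative value.*

*(a) If $k$ is part of the input, $k$-EXISTENCE is NP-hard in the strong sense, even for $k\le n$.*

*(b) $k$-EXISTENCE is W[1]-hard with respect to $k$, and it cannot be solved in time $|I|^{o(k)}$ unless ETH fails.*

*(c) The Pareto optimal partitions cannot be listed in output-polynomial time unless P = NP.*

*Proof.* We reduce from the following packing problem. An instance consists of a set $D$, integers $t,r\ge1$, functions $p_1,\dots,p_r\colon D\to\mathbb N_0$, and bounds $K_1,\dots,K_r\in\mathbb N_0$. A *solution* is a set $X\subseteq D$ with $|X|=t$ and $p_l(X)\le K_l$ for all $l$. We construct a game that has exactly $t+r+4$ Pareto optimal partitions if there is no solution, and more otherwise.

*The game.* The players are $b$, $c$, and the *ordinary* players

$$Q=D\cup\{a\}\cup\{e_1,\dots,e_{t+1}\}\cup F\cup G,$$

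where $F=\{f_1,\dots,f_r\}$ and $G=\{g_1,\dots,g_r\}$. Every player other than $c$ has a *size*: $s(f_l)=t$, $s(g_l)=(t+1)(2t+3)$, and all other sizes are $1$. Let $\sigma=s(Q\cup\{b\})$. Then $\sigma>(t+1)(2t+3)$.

Define symmetric *bonuses* by

$$\varepsilon(a,y)=s(y)\ \ (y\in D\cup F),\qquad \varepsilon(g_l,d)=p_l(d)\ \ (d\in D),\qquad \varepsilon(g_l,f_l)=K_l+1.$$

All other bonuses are zero. Let $\varepsilon(y)=\sum_z\varepsilon(y,z)$ and $B=2t+1+\max_y\varepsilon(y)$. The symmetric values are

$$\begin{aligned}
v_y(z)&=B\,s(y)s(z)+\varepsilon(y,z)&&\text{for distinct }y,z\in Q\cup\{b\},\\
v_c(y)&=B\,s(y)(\sigma-\theta_y)+\delta_y&&\text{for }y\in Q,\\
v_b(c)&=-(t+2)B,
\end{aligned}$$

with the following parameters.

| $y$ | $\theta_y$ | $\delta_y$ |
|---|---|---|
| $e_j$ | $2j-1$ | $0$ |
| $a$ | $2t+2$ | $\varepsilon(a)-t+1$ |
| $f_l$ | $2t+2$ | $\varepsilon(f_l)-2t$ |
| $y\in D\cup G$ | $2t+3$ | $0$ |

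Since $|\delta_y|<B$, all ratios $v_c(y)/s(y)$ lie between $B(\sigma-2t-3)$ and $B\sigma$. They decrease strictly along $e_1,\dots,e_{t+1}$, are smaller still for $a$ and the members of $F$, and are strictly smallest for the members of $D\cup G$. Also $v_c(y)>(t+2)B$ for all $y\in Q$. Hence the game is strict, and $b,c$ is its only negative pair.

*The relevant partitions.* For $Y\subseteq Q$ with $x=s(Y)\le t+1$, let

$$\pi_Y=\{\{c\}\cup Y,\ N\setminus(\{c\}\cup Y)\}.$$

We call $x$ the *level* of $\pi_Y$. Such a set $Y$ is disjoint from $G$.

The grand coalition is the top of every ordinary player, and it gives $b$ and $c$ a loss of $(t+2)B$. In any other Pareto optimal partition, $b$ or $c$ must therefore have a smaller loss. If $c$ does, she is with all of $Q$ and without $b$, so the partition is $\{\{b\},N\setminus\{b\}\}$. If $b$ does, she is without $c$ and misses ordinary players of total size at most $t+1$. The players outside her coalition all like each other, so by Pareto optimality they form one coalition. The partition is then some $\pi_Y$.

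At level $x$, the loss of $b$ is $Bx$, so she strictly prefers lower levels. Player $c$ strictly prefers higher levels, because $(x+1)(\sigma-2t-3)>x\sigma$ for $x\le t$. Thus one partition $\pi_Y$ can dominate another only if they have the same level. At level $x$, the unique best choice of $Y$ for $c$ is $E_x=\{e_1,\dots,e_x\}$.

To compare partitions of level $x$, define the *surplus* of $y\in Q$ as her utility minus $B\,s(y)(\sigma-x-s(y))+\varepsilon(y)$. Writing $\varepsilon(y,Y)=\sum_{z\in Y}\varepsilon(y,z)$, the surplus in $\pi_Y$ equals

$$\begin{cases}-\varepsilon(y,Y)&\text{if }y\notin Y,\\ B\,s(y)(2x-\theta_y)+\delta_y-\varepsilon(y)+\varepsilon(y,Y)&\text{if }y\in Y.\end{cases}$$

Call $Y$ *special* if $Y=\{a,f_l\}$ for some $l$, or $Y=\{a\}\cup X$ for some $t$-element set $X\subseteq D$. Special sets have level $t+1$. Substituting the parameters gives the following surpluses for members of $Y$.

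- A player $e_j\in Y$ has surplus $B(2x-2j+1)$, which is positive for $j\le x$ and negative otherwise.
- If $a\in Y$, her surplus is $B(2x-2t-2)+\varepsilon(a,Y)-t+1$. This is $1$ if $Y$ is special and at most $0$ otherwise.
- A player $f_l\in Y$ has surplus at most $-t$, with equality for $Y=\{a,f_l\}$.
- A player $d\in Y\cap D$ has surplus at most $-B$.

Suppose that $Y$ has level $x$, is not special, and differs from $E_x$. Then $\pi_{E_x}$ dominates $\pi_Y$. Indeed, $b$ is indifferent and $c$ strictly prefers $\pi_{E_x}$. Each $e_j$ receives the larger of her two possible surpluses in $\pi_{E_x}$. Every other ordinary player has surplus $0$ in $\pi_{E_x}$ and at most $0$ in $\pi_Y$.

For special sets, the surpluses are as follows.

| $Y$ | $a$ | each $e_j$ | each $d\in D$ | each $f_m$ | $g_l$ | $g_m,\ m\ne l$ |
|---|---|---|---|---|---|---|
| $\{a,f_l\}$ | $1$ | $0$ | $-1$ | $-t$ | $-K_l-1$ | $0$ |
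| $\{a\}\cup X$ | $1$ | $0$ | $\le-1$ | $-t$ | $-p_l(X)$ | $-p_m(X)$ |

Player $b$ is indifferent between the two rows, and $c$ strictly prefers the first. Consequently, $\pi_{\{a,f_l\}}$ dominates $\pi_{\{a\}\cup X}$ if and only if $p_l(X)>K_l$.

*Counting.* Let $\mathcal K$ consist of the $t+r+4$ partitions

$$\{N\},\qquad \{\{b\},N\setminus\{b\}\},\qquad \pi_{E_0},\dots,\pi_{E_{t+1}},\qquad \pi_{\{a,f_1\}},\dots,\pi_{\{a,f_r\}}.$$

We have shown that every Pareto optimal partition belongs to $\mathcal K$ or is a *solution partition*, that is, $\pi_{\{a\}\cup X}$ for a solution $X$.

All members of $\mathcal K$ are Pareto optimal. The first two are the only partitions that give $a$ and $c$, respectively, their tops. Neither dominates any $\pi_Y$, because both are worse for $b$. Each $\pi_{E_x}$ is the unique favorite of $c$ at its level. Finally, $\pi_{\{a,f_l\}}$ is better for $a$ than $\pi_{E_{t+1}}$, better for $c$ than any solution partition, and better for $g_m$ than $\pi_{\{a,f_m\}}$ for $m\neq l$.

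No member of $\mathcal K$ dominates a solution partition. At level $t+1$, player $a$ rules out $\pi_{E_{t+1}}$ and player $g_l$ rules out $\pi_{\{a,f_l\}}$. So if a solution exists, some solution partition is Pareto optimal. Hence a solution exists if and only if there are at least $k=t+r+5$ Pareto optimal partitions. Note that $k\le n$.

*Consequences.* For (a), reduce from INDEPENDENT SET on graphs with at least one edge. Let $D$ be the vertex set and $t\le|D|$ the required size. For the $l$-th edge, let $p_l$ be the indicator function of its endpoints and $K_l=1$. All values in the game are polynomially bounded integers.

For (b), consider the problem of deciding whether $t$ out of $m$ nonnegative integers $z_1,\dots,z_m$ sum to a given $K$. It is W[1]-hard with respect to $t$ (Downey and Fellows, 1995). Under ETH, it has no $m^{o(t)}$-time algorithm, even for $t<m^{0.99}$ and numbers of $O(t\log m)$ bits (Pătraşcu and Williams, 2010). Let $U=\max_d z_d$, where we may assume $0\le K\le tU$. Take $D=\{1,\dots,m\}$, $r=2$, and

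$$p_1(d)=z_d,\quad K_1=K,\qquad p_2(d)=U-z_d,\quad K_2=tU-K.$$

The solutions are exactly the $t$-element sets with sum $K$, and $k=t+7$.

For (c), we use the standard time-out argument of Lawler, Lenstra, and Rinnooy Kan (1980). Run an output-polynomial algorithm on the game from (a) for the time it is allowed on $t+r+4$ outputs. There is no solution if and only if it halts within this time with exactly that many partitions. ∎

## 5 Complexity with one indifferent player

Call a game *almost strict* if one player $c$ has $v_c(j)=0$ for all $j\neq c$ and all other values are nonzero. One may think of $c$ as an object that the other players care about. Such a player already creates a constant threshold. As in the shortest path reduction of Bökler et al. (2017), two evident optima dominate every outcome that does not solve a knapsack-type problem.

**Theorem 3.** *For almost strict games, $2$-SEARCH can be solved in polynomial time, whereas $3$-EXISTENCE is NP-hard.*

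*Proof.* Run serial dictatorship without ever selecting $c$, and leave $c$ alone if nobody takes her. A partition that is at least as good for all dictators must give each of them the same coalition, by induction over the dictators. The outcome is therefore Pareto optimal. Do this once with each player other than $c$ as the first dictator. If two outcomes differ, return them. Otherwise the common outcome gives every player other than $c$ her top, and it dominates all other partitions.

For hardness, we reduce from PARTITION. Given positive integers $p(d)$, $d\in D$, with $p(D)=2K$, the question is whether some $X\subseteq D$ has $p(X)=K$. Let $N=\{a,b,c\}\cup D$. Player $c$ is indifferent to everybody, each $d\in D$ values every other player at $1$, and

$$v_a(d)=v_b(d)=2p(d),\qquad v_a(b)=v_b(a)=1,\qquad v_a(c)=-v_b(c)=2K+2.$$

The partitions $\pi_1=\{N\}$ and $\pi_2=\{N\setminus\{c\},\{c\}\}$ are Pareto optimal, since they are the only ones that give $a$ and $b$, respectively, their tops. In $\pi_1$, player $b$ has loss $2K+2$ and nobody else has a loss. In $\pi_2$, player $a$ has loss $2K+2$, each $d$ has loss $1$, and $b$ has no loss.

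Let $\pi$ be a third Pareto optimal partition. Since $\pi_1$ does not dominate it, $b$ has loss less than $2K+2$. Every $d$ has loss at least $1$ in $\pi$, and $\pi_2$ does not dominate $\pi$, so $a$ also has loss less than $2K+2$. It follows that $c\in\pi(a)$ and $c\notin\pi(b)$, so $a$ and $b$ are apart. Their losses are $1+2p(D\setminus\pi(a))$ and $1+2p(D\setminus\pi(b))$. Hence the disjoint sets $D\cap\pi(a)$ and $D\cap\pi(b)$ both have weight at least $K$, and thus exactly $K$.

Conversely, if $p(X)=K$, then $\{\{a,c\}\cup X,\ \{b\}\cup(D\setminus X)\}$ gives both $a$ and $b$ a loss of $2K+1$. Neither $\pi_1$ nor $\pi_2$ dominates this partition, so there is a third Pareto optimal partition. ∎

## 6 Conclusions

We asked how many Pareto optimal partitions of an additively separable hedonic game can be found efficiently. For strict preferences, any fixed number can be found in polynomial time, and one can also recognize when fewer exist. Under standard assumptions, the exponent must grow with that number and output-polynomial enumeration is impossible, even for symmetric games with one pair of enemies. With a single completely indifferent player, the existence of a third Pareto optimal partition is already NP-hard to decide.

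We have not determined the best exponent for strict preferences, which lies between $\Omega(k)$, under ETH, and $O(k^{10})$. Part (b) of Theorem 2 and Theorem 3 use numbers encoded in binary, and we leave open whether they hold for polynomially bounded values. It also remains open whether Theorem 1 extends to symmetric games with zero values, for which one Pareto optimal partition can be found in polynomial time.
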